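\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\x{{\bf x}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\DM{{\mathcal D}}
\def\HM{{\mathcal H}}
\def\QM{{\mathcal Q}}
\def\eps{\varepsilon}
\def\sign{\mathrm{sign}}

\title{When Can the Output of a Support Vector Machine\\ Be Mapped to a Class Probability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a support vector machine (SVM) is routinely converted to a class probability by a fitted monotone link. We determine when this can be consistent. For radial kernels that are positive definite in every dimension, and for the usual range of regularization, a consistent link exists on all regular problems if and only if the decrement of the kernel is slowly varying at the origin. For such kernels the conventional SVM acquires a small temperature of its own. Its output tends to $\pm1$, but the remainder, divided by the temperature, tends to the odds of the minority class. For every other kernel in the family there is a simple distribution on which all monotone links fail, even links chosen with knowledge of the distribution. For Gaussian, Laplace and Mat\'ern kernels, shrinking the bandwidth does not help. We also show that when the class probability is continuously distributed, a consistent link forces almost every training point to be a support vector. Randomizing the margins removes this obstruction, and the coherence link of Zhang, Dai and Jordan then becomes consistent.
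\end{abstract}

\section{Introduction}

Support vector machines are valued for their accuracy and their sparse expansions, but many applications need a probability as well as a label. The standard remedy passes the SVM output through an increasing function fitted after training. This function is a sigmoid in the method of \citet{Platt} and an isotonic regression in that of \citet{Zadrozny}.

There is a familiar reason for doubt. The minimizer of the expected hinge loss is $\sign(\eta(\x)-1/2)$, where $\eta(\x)$ is the class probability, so no fixed function of it recovers $\eta(\x)$ \citep{Lin,Mey}. Following the work of \citet{Steinwart03,Steinwart04} on the number of support vectors, \citet{Bartlett} related this loss of information to sparseness for a family of convex losses.

These arguments concern the limit of the SVM output. A fitted link changes with the sample size, and it can magnify a remainder that vanishes in the limit. The proposal of \citet{ZDJ} makes this possibility concrete. They smooth the hinge loss by a \emph{coherence function} with temperature $\rho$, whose population minimizer encodes $\eta$ within a distance of order $\rho$ from $\pm1$. They then apply the inverse map, with a fitted temperature, to the output of the conventional SVM. This raises a question that the population analysis cannot answer: does an SVM trained on $n$ points behave as if it had a temperature $\rho_n>0$?

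In this paper we show that the answer depends on the kernel, and we find the exact condition. Write a radial kernel as $1-v(\|\x-\x'\|)$, and let $C$ be the usual cost parameter. If $v(2r)/v(r)\to1$ as $r\to0$, then at a test point the output satisfies
\[
f(X)=\sign\big(\eta(X)-\tfrac12\big)\Big[1-\rho_n\frac{\min\{\eta(X),1-\eta(X)\}}{\max\{\eta(X),1-\eta(X)\}}+o_P(\rho_n)\Big],
\qquad \rho_n=Cv(n^{-1/d}).
\]
An explicit link is therefore consistent. If the condition fails, there is a distribution on which the output does not even rank test points correctly. We also prove a version of the conflict between sparseness and probability estimation that allows the link to depend on the sample.

The mechanism of the positive result has a precedent in least-squares regression, where the fine scales of a kernel are known to act as a ridge penalty. \citet{Haas} obtain this effect from a sequence of kernels with narrow spikes, and \citet{Mallinar} and \citet{Barzilai} study it for slowly decaying eigenvalues. Situations in which all points are support vectors are known from work on overparameterized models; see \citet{Kaushik}. Those results do not concern links for the soft-margin SVM. Here the effect tends to zero and must be identified to leading order, and the converse must cover kernels of every degree of smoothness.

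Section~\ref{sec:svm} fixes the setting. Section~\ref{sec:temp} introduces the temperature of a kernel and states the main theorems. Section~\ref{sec:random} treats random margins, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs.

\section{Support Vector Machines and Links}\label{sec:svm}

Let $(\x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\RB^d\times\{1,-1\}$ with distribution $P$. The dimension $d\ge1$ is fixed. Throughout, the marginal $P_X$ has a bounded density and compact support. We write
\[
\eta(\x)=\Pr(Y=1|X=\x),\qquad \eta_-=\min\{\eta,1-\eta\},\qquad \theta=\frac{\eta_-}{1-\eta_-},
\]
and $\hat\Psi=\EB\,\eta_-(X)$ for the Bayes error. We call $P$ \emph{regular} if $\eta:\RB^d\to(0,1)$ is Lipschitz and satisfies the margin condition $\Pr(|2\eta(X)-1|\le t)=O(t^q)$ for some $q>0$.

\subsection{Radial Kernels}

We consider the kernels
\begin{equation}\label{eq:kernel}
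K(\x,\x')=1-v\big(\|\x-\x'\|/\sigma_n\big),\qquad v(r)=\int(1-e^{-s^2r^2})\,\mu(ds),
\end{equation}
where $\mu$ is a probability measure on $(0,\infty)$ and $\sigma_n$ is a bandwidth. Up to scaling and an additive constant, these are all the nonconstant continuous radial kernels that are positive definite in every dimension \citep{Schoenberg}. They include the Gaussian, Laplace, Mat\'ern, powered exponential and rational quadratic kernels. Let $\HM$ be the reproducing kernel Hilbert space (RKHS) of $K$, and let $K_\x=K(\x,\cdot)$.

\subsection{The Conventional SVM}

The SVM output $f=\alpha+h$, with $\alpha\in\RB$ and $h\in\HM$, minimizes
\[
\frac1n\sum_{i=1}^n[1-y_if(\x_i)]_++\frac{\gamma_n}2\|h\|^2 .
\]
If the optimal offsets form an interval, we take its midpoint; any fixed function of the interval would do. Let $C=1/(n\gamma_n)$. Comparison with $f=0$ gives $\|h\|^2\le2Cn$. We have $h=C\sum_ia_iy_iK_{\x_i}$, where $a$ maximizes
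\[
\DM(a)=\sum_ia_i-\frac C2\Big\|\sum_ia_iy_iK_{\x_i}\Big\|^2
\quad\mbox{subject to}\quad a\in[0,1]^n,\quad \sum_ia_iy_i=0 .
\]
The maximizer is almost surely unique. The Karush-Kuhn-Tucker (KKT) conditions are
\begin{equation}\label{eq:kkt}
a_i>0\ \Rightarrow\ y_if(\x_i)\le1,\qquad\qquad a_i<1\ \Rightarrow\ y_if(\x_i)\ge1 .
\end{equation}
A point is a \emph{support vector} if $a_i>0$, and it is \emph{free} if $0<a_i<1$. Free points satisfy $f(\x_i)=y_i$. Whenever we add or delete a fixed number of training points, we keep $C$ and $K$ unchanged.

The sequences $\gamma_n$ and $\sigma_n$ are deterministic. We call them \emph{admissible} if
\[
\sup_n\sigma_n<\infty,\qquad \gamma_n/\sigma_n^d\to0,\qquad \inf_n n\gamma_n>0 .
\]
These conditions imply $n\sigma_n^d\to\infty$. For a fixed bandwidth they cover the classical range $\gamma_n\to0$, $n\gamma_n\to\infty$, as well as the common choice of a constant $C$.

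\subsection{Monotone Links}

We say that the SVM is \emph{calibratable} for $P$ if there are nondecreasing functions $g_n:\RB\to[0,1]$ such that
\[
\EB\,|g_n(f(X))-\eta(X)|\to0 .
\]
The function $g_n$ may depend on $P$, on the training data, and on any further data independent of the test point $X$. The definition covers increasing sigmoids, isotonic regression and the link of \citet{Sollich}. It also covers the coherence link
\begin{equation}\label{eq:coh}
\tilde\eta(t)=\frac{w(-t)}{w(t)+w(-t)},\qquad w(t)=\frac1{1+\exp((t-u)/\rho)},
\end{equation}
which \citet{ZDJ} use for the SVM with $u=1$ and a fitted $\rho$.

If the SVM is calibratable, then for independent test points $X$ and $X'$,
\begin{equation}\label{eq:rank}
\Pr\big(\eta(X)<\eta(X'),\ f(X)\ge f(X')\big)\to0 .
\end{equation}
Our proofs of non-calibratability use only this ranking property.

\section{The Temperature of a Kernel}\label{sec:temp}

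\subsection{Definition}

We call the kernel \emph{slowly varying} if $v(2r)/v(r)\to1$ as $r\to0$. For example, the choice $\mu((s,\infty))=1/\log(e+s)$ gives a continuous kernel with $v(r)\sim1/\log(1/r)$. None of the kernels named after (\ref{eq:kernel}) is slowly varying.

For $\sigma_n=1$, let $v_n=v(n^{-1/d})$, and define the \emph{temperature} by
\[
\rho_n=Cv_n=\frac{v(n^{-1/d})}{n\gamma_n}.
\]
The associated link has the form (\ref{eq:coh}), with a ramp in place of the logistic weight:
\begin{equation}\label{eq:link}
g_\rho(t)=\frac{w_\rho(-t)}{w_\rho(t)+w_\rho(-t)},\qquad w_\rho(t)=\min\Big\{1,\frac{[1-t]_+}{\rho}\Big\}.
\end{equation}

\subsection{Properties}

We first identify the local averages of the dual coefficients, in the spirit of \citet{Steinwart04}.

\begin{proposition}\label{prop:mean}
Assume admissible tuning. For every Borel set $G$ and each label $y$,
\[
\frac1n\sum_{i:\,y_i=y,\ \x_i\in G}a_i\ \to\ \int_G\eta_-\,dP_X\quad\mbox{in probability}.
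\]
\end{proposition}

Thus the coefficients of the majority class have local average $\theta(\x)$, whatever the kernel. The next proposition relates coefficients to the output at a test point. It is a variant of the leave-one-out formulas of \citet{Vapnik} and \citet{Opper}, and it allows the set of support vectors to change.

\begin{proposition}\label{prop:add}
Let $f'=\alpha'+h'$ be the SVM output after the points $(\z_1,1),\ldots,(\z_J,1)$ are added, and let $c_1,\ldots,c_J\in[0,1]$ be their dual coefficients. Then,
\begin{enumerate}
\item[\emph{(i)}] $\|h'-h\|^2\le C\sum_jc_j(1-f(\z_j))$.
\item[\emph{(ii)}] Suppose that $J=1$ and $\z_1$ is free. For any weights $\lambda_i$ that sum to one and are supported on points free for both $f$ and $f'$,
\[
1-f(\z_1)\le Cc_1\Big\|K_{\z_1}-\sum_i\lambda_iK_{\x_i}\Big\|^2 .
\]
\end{enumerate}
\end{proposition}

To use these bounds, we need to know how well $K_\z$ is approximated from the sample. Let $\omega=\sqrt2\,S\g/\sigma_n$, where $S\sim\mu$ and $\g\sim N(0,I_d)$ are independent. Then $K(\x,\x')=\EB\exp(\mathrm{i}\langle\omega,\x-\x'\rangle)$, and $\omega$ has a positive, radially decreasing density. For integers $k\ge1$, define
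\[
T(R)=\Pr(\|\omega\|>R),\qquad
U_k(R)=\EB\min\Big\{1,\frac{\|\omega\|^{2k}}{R^{2k}}\Big\}=\frac{2k}{R^{2k}}\int_0^Rr^{2k-1}T(r)\,dr .
\]
Both functions decrease in $R$, and they depend on $n$ through $\sigma_n$. A finite subset $F$ of a cube $\Omega$ is called \emph{$(k,c)$-full} if every polynomial $\pi$ of degree less than $k$ with $|\pi|\le1$ on $F$ satisfies $|\pi|\le1$ on a fraction at least $c$ of the volume of $\Omega$.

\begin{proposition}\label{prop:approx}
Let $\eps\in(0,1)$. Then,
\begin{enumerate}
\item[\emph{(i)}] For each $J$ there is $A=A(d,J,\eps)$ with the following property. Fix $\x_1,\ldots,\x_n$, draw $\z_1,\ldots,\z_J$ independently from a density bounded by $\bar p$, and let $R^d\ge An\bar p$. With probability at least $1-\eps$, for all real $b_i$ and $c_j$,
\[
\Big\|\sum_ib_iK_{\x_i}+\sum_jc_jK_{\z_j}\Big\|^2\ge(1-\eps)\,T(R)\sum_jc_j^2 .
\]
\item[\emph{(ii)}] Let $F$ be $(k,c)$-full in a cube $\Omega$ of diameter $D$. For each $\z\in\Omega$ there are weights $\lambda_\x$ that sum to one and satisfy
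\[
\Big\|K_\z-\sum_{\x\in F}\lambda_\x K_\x\Big\|^2\le4\Big(\frac{4d}c\Big)^{2k}U_k\Big(\frac k{eD}\Big).
\]
\item[\emph{(iii)}] There is $M_\eps$, depending only on $d$ and $\eps$, such that for all $r>0$,
\[
(1-\eps)\,T(M_\eps/r)\le v(r/\sigma_n)\le(1+\eps)\,U_1\big(1/(M_\eps r)\big).
\]
\end{enumerate}
\end{proposition}

Part (i) uses the dimension-counting idea of \citet{Micchelli}. Part (ii) uses polynomial reproduction, a standard tool in scattered data approximation \citep{Wendland}.

\subsection{Consistency of Class Probability Estimates}

Our main result is the following dichotomy.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $K$ be any kernel of the form (\ref{eq:kernel}) with $\sigma_n=1$.
\begin{enumerate}
\item[\emph{(i)}] Suppose that $K$ is slowly varying, and that $C$ is bounded with $C\ge v_n$ for large $n$. For every regular $P$,
\[
\frac{1-\sign(2\eta(X)-1)\,f(X)}{\rho_n}\to\theta(X)\quad\mbox{in probability}.
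\]
Consequently, $\EB\,|g_{\rho_n}(f(X))-\eta(X)|\to0$ for the link (\ref{eq:link}).
\item[\emph{(ii)}] Suppose that $K$ is not slowly varying. There is a regular $P$ for which the SVM is not calibratable under any admissible sequence $\gamma_n$.
\end{enumerate}
\end{theorem}

The tuning in part (i) is admissible. It includes a constant $C$, and also the choice $C=v_n$, for which $n\gamma_n\to\infty$. In all these cases $f(X)$ converges to $\sign(2\eta(X)-1)$, as the population analysis predicts. The link requires no fitting and does not depend on $P$.

The second theorem shows that calibration has a price, and it applies to each distribution separately.

\begin{theorem}\label{thm:sparse}
Assume admissible tuning, and suppose that $\eta(X)$ has a continuous distribution. If the SVM is calibratable for $P$, then $\Pr(|f(X)|<1)\to1$, and the fraction of support vectors tends to one in probability. Moreover, at least $(1-2\hat\Psi)n-o_P(n)$ training points lie exactly on the margin.
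\end{theorem}

We obtain the following consequences for the methods in common use.

\begin{corollary}\label{cor:common}
Assume admissible tuning. Then,
\begin{enumerate}
\item[\emph{(i)}] For the Gaussian, Laplace and Mat\'ern kernels, with any sequence of bandwidths, there is a regular $P$ for which the SVM is not calibratable.
\item[\emph{(ii)}] For the Gaussian kernel with a fixed bandwidth, the SVM is not calibratable for any $P$ under which $\eta(X)$ has a continuous distribution with mass on both sides of $1/2$.
\item[\emph{(iii)}] For every kernel (\ref{eq:kernel}), the link (\ref{eq:coh}) with $u=1$ and any data-dependent $\rho$ is inconsistent whenever $\eta(X)$ has a continuous distribution and $\Pr(\eta(X)>2/3)>0$.
\end{enumerate}
\end{corollary}

\subsection{Analysis}

The idea behind Theorem~\ref{thm:main} is as follows. Where $\eta>1/2$, Proposition~\ref{prop:add} says roughly that $1-f(\z)$ is $C$ times a dual coefficient times a squared approximation error. The coefficient has mean $\theta(\z)$. The approximation error depends on the spacing of the sample near $\z$, and hence on the density of $X$. Slow variation is the condition under which this second dependence disappears. Without it, a dense region can receive larger outputs than a sparse region with a larger class probability.

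The following criterion makes the last step precise. Its three conditions are suited to very rough kernels, kernels of intermediate smoothness, and analytic kernels.

\begin{proposition}\label{prop:crit}
There is $\kappa=\kappa(d)\in(0,1)$ with the following property. Fix $\mu$ and the bandwidths. Suppose that for some constant $M$, and along an infinite set of sample sizes, there are $R_n\in[n^{1/d},2n^{1/d}]$ for which one of these conditions holds:
\begin{enumerate}
\item[\emph{(a)}] $\limsup U_1(MR_n)/T(R_n)<1$;
\item[\emph{(b)}] $U_{k_n}(MR_n)\le\kappa^{k_n}T(R_n)$ for integers $k_n\ge1$ with $k_n=o(n^{1/d})$;
\item[\emph{(c)}] $\EB\|\omega\|^{2k}\le(Mn^{1/d})^{2k}$ for all $k\le n^{1/d}$.
\end{enumerate}
Then there is a regular $P$ for which the SVM is not calibratable under any admissible $\gamma_n$. The distribution is supported on three cubes, and both its density and $\eta$ are constant on each cube.
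\end{proposition}

\section{Sparse Machines with Random Margins}\label{sec:random}

Theorem~\ref{thm:sparse} relies on the fact that all training points share one margin. The coherence function suggests how to remove this feature, because it is an average of hinge functions. If $\xi$ has the standard logistic distribution, then
\begin{equation}\label{eq:dither}
\EB\,[u+\rho\xi-z]_+=\rho\log\Big(1+\exp\frac{u-z}\rho\Big)=:V_{\rho,u}(z).
\end{equation}
Indeed, both sides vanish as $z\to\infty$ and have derivative $-w(z)$.

Fix $\rho>0$ and $u\ge0$. Draw independent margins $u_i=u+\rho\xi_i$, and let $h\in\HM$ minimize
\[
\frac1n\sum_i[u_i-y_ih(\x_i)]_++\frac{\gamma_n}2\|h\|^2 .
\]
This is still a hinge-loss quadratic program. Let $f_*$ be the inverse of the link (\ref{eq:coh}), with $f_*(0)=-\infty$ and $f_*(1)=\infty$.

\begin{proposition}\label{prop:random}
Assume $\sigma_n=1$, $\gamma_n\to0$ and $n\gamma_n\to\infty$. For every kernel (\ref{eq:kernel}) and every $P$, we have $\EB\,|\tilde\eta(h(X))-\eta(X)|\to0$. The expected fraction of support vectors tends to
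\[
2\,\EB\big[\eta(X)\,w(f_*(\eta(X)))\big]\le2\hat\Psi,
\]
and the inequality is strict if $\hat\Psi>0$.
\end{proposition}

By Proposition~\ref{prop:mean}, the conventional SVM keeps asymptotically a fraction at least $2\hat\Psi$ of the sample. On noisy problems the randomized machine is therefore sparser. Using one simulated draw per observation is an idea of \citet{McFadden}. For $u=0$ the retained fraction is $2\,\EB[\eta(1-\eta)]$, as in the local case-control sampling of \citet{Fithian}.

\section{Conclusions}\label{sec:concl}

We have characterized the kernels of the form (\ref{eq:kernel}) for which a monotone link turns the conventional SVM into a consistent estimator of class probabilities. Slowly varying kernels give the SVM a temperature, and a link of the coherence type then succeeds. For the other kernels, including the standard ones, no such link works on all regular problems. When the class probability is continuously distributed, success also excludes sparseness, whereas random margins permit both.

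The results are asymptotic, and we give no rate in Theorem~\ref{thm:main}-(i). They do not cover an unbounded cost $C$, data-dependent choices of $C$ or $\sigma_n$, or estimators other than monotone functions of $f(X)$.

\appendix

\section{The Proof of Proposition~\ref{prop:mean}}

We begin with a lemma that constructs dual vectors of small norm. It combines symmetrization with an offset \citep{Liang} and a multiscale transport of mass, as in \citet{AKT}.

\begin{lemma}\label{lem:balance}
Let $\Phi_1,\ldots,\Phi_n$ be fixed vectors of norm at most $2$ in a Hilbert space. Let $(\psi_i,\beta_i)$ be independent pairs with $|\psi_i|\le1$, $\EB\psi_i=0$ and $0\le\beta_i\le1$, and put $\bar\beta_i=\EB\beta_i$. Let $\QM_0,\ldots,\QM_L$ be successively coarser partitions of the indices, with $\|\Phi_i-\Phi_j\|\le\Delta_l$ within each cell of $\QM_l$. For a cell $Q$, let $n_Q$ be its size and $\bar\beta_Q=\sum_{i\in Q}\bar\beta_i$. Define $W_{-1}=n$ and
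\[
W_l=\sum_{Q\in\QM_l}n_Q\min\big\{1,\ 48(l+2)^4n_Q/\bar\beta_Q^2\big\}.
\]
Then
\[
\EB\min_{|t_i|\le\beta_i}\Big\|\sum_i(\psi_i+t_i)\Phi_i\Big\|\le4\sum_{l=0}^L\Delta_l\sqrt{W_{l-1}}+8\sqrt{W_L}.
\]
\end{lemma}

\begin{proof}
Write $g_i=\langle g,\Phi_i\rangle$. By the minimax theorem, the minimum equals
\[
\sup_{\|g\|\le1}\sum_i\big(\psi_ig_i-\beta_i|g_i|\big)=\sup_{\|g\|\le1}\sum_i\big(\chi_i(g_i)-\bar\beta_i|g_i|\big),
\]
where $\chi_i(s)=\psi_is-(\beta_i-\bar\beta_i)|s|$ is centered and $2$-Lipschitz. Let $\zeta_i$ be independent random signs. We symmetrize and apply the contraction inequality, which allows an additive term independent of the signs inside the supremum \citep{Meir}. The expectation is then at most
\[
\EB\sup_{\|g\|\le1}\sum_i\big(4\zeta_ig_i-\bar\beta_i|g_i|\big)=4\,\EB\min_{|t_i|\le\bar\beta_i/4}\Big\|\sum_i(\zeta_i+t_i)\Phi_i\Big\|.
\]

We construct $t$ level by level, starting from $t=0$. Regard each index as a cell of level $-1$ with residual $r_i=\zeta_i$. For $Q\in\QM_l$, let $s_Q$ be the sum of the residuals of its children. Let $e_Q$ be $s_Q$ clipped to absolute value $\bar\beta_Q/(4(l+2)^2)$, and put $r_Q=s_Q-e_Q$. If $\bar\beta_Q>0$, subtract $e_Q\bar\beta_i/\bar\beta_Q$ from each $t_i$ with $i\in Q$. The final $t$ satisfies $|t_i|\le\bar\beta_i/4$.

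Let $\Phi_Q$ be the $\bar\beta$-weighted mean of the $\Phi_i$ in $Q$, or their plain mean if $\bar\beta_Q=0$. Writing $Q^+$ for the parent of $Q$, we have the telescoping identity
\[
\sum_i(\zeta_i+t_i)\Phi_i=\sum_{l=0}^L\ \sum_{Q\in\QM_{l-1}}r_Q(\Phi_Q-\Phi_{Q^+})+\sum_{Q\in\QM_L}r_Q\Phi_Q .
\]
The residuals at one level are independent and symmetric, and $|r_Q|\le|s_Q|$. Induction gives $\EB s_Q^2\le n_Q$ and $\EB s_Q^4\le3n_Q^2$. Since $r_Q=0$ unless $s_Q$ is clipped, it follows that $\sum_{Q\in\QM_l}\EB r_Q^2\le W_l$. Orthogonality within levels and the triangle inequality across levels finish the proof.
\end{proof}

We use the lemma conditionally on the inputs, with $\Phi_i=(K_{\x_i},1)$. The last coordinate handles the equality constraint. Suppose that $b\in[0,1]^n$ and $\|\sum_ib_iy_i\Phi_i\|=N$. Lowering the coefficients of the heavier class by a total of $|\sum_ib_iy_i|$ gives a feasible $\tilde b$ with
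\begin{equation}\label{eq:repair}
\|\tilde b-b\|_1\le N,\qquad\Big\|\sum_i\tilde b_iy_iK_{\x_i}\Big\|\le2N .
\end{equation}
We also define $a_i^*=\eta_-(\x_i)/\Pr(Y=y_i|X=\x_i)$. This equals $1$ for a minority label and $\theta(\x_i)$ for a majority label. It satisfies $\EB(a_i^*y_i|\x_i)=0$ and $\EB(a_i^*|\x_i)=2\eta_-(\x_i)$.

We now prove the proposition. Denote its left-hand side by $A_y(G)$. Let $\phi$ be a real function whose Fourier transform is smooth and compactly supported. On a fixed ball, the density of $\omega$ is at least a constant times $\sigma_n^d$, so $\|\phi\|^2=O(\sigma_n^{-d})$. Hence
\[
\Big|\frac1n\sum_ia_iy_i\phi(\x_i)\Big|=\gamma_n|\langle h,\phi\rangle|\le\sqrt{2\gamma_n}\,\|\phi\|\to0 .
\]
Such functions are dense in $L^1(P_X)$, so the law of large numbers gives $A_1(G)-A_{-1}(G)=o_P(1)$. Split $G$ according to the sign of $2\eta-1$, and use $a_i\le1$ for the minority class. This yields $A_y(G)\le\int_G\eta_-\,dP_X+o_P(1)$. The same bound holds for the complement of $G$. It therefore suffices to prove $\sum_ia_i\ge2\hat\Psi n-o_P(n)$.

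Fix $\delta\in(0,1/2)$. Apply Lemma~\ref{lem:balance} to the indices with $\eta_-(\x_i)\ge\delta$, taking $\psi_i=(1-\delta)a_i^*y_i$ and $\beta_i=\delta a_i^*$. Use a single partition, given by a grid of side $r_n$ with $r_n/\sigma_n\to0$ and $nr_n^d\to\infty$. Then $\Delta_0\to0$. Since $\bar\beta_i\ge2\delta^2$, we also have $W_0=O(r_n^{-d})=o(n)$.

Set $b_i=y_i(\psi_i+t_i)\in[(1-2\delta)a_i^*,a_i^*]$ on these indices and $b_i=0$ elsewhere. Then $N=o_P(\sqrt n)$ in (\ref{eq:repair}). Because $C$ is bounded,
\[
\sum_ia_i\ge\DM(a)\ge\DM(\tilde b)\ge(1-2\delta)(2\hat\Psi-2\delta)n-o_P(n).
\]
Letting $\delta\to0$ completes the proof. The result also applies to $n+J$ points with the same $C$ and $K$, for fixed $J$, because that tuning is again admissible.

\section{The Proof of Proposition~\ref{prop:add}}

Let $a_i'$ be the new coefficients of the old points, and let $\Delta=f'-f$. The coefficients in the kernel expansion of $h'-h$ sum to zero. Thus
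\[
\|h'-h\|^2=C\sum_i(a_i'-a_i)y_i\Delta(\x_i)+C\sum_jc_j\Delta(\z_j).
\]
If $a_i'>a_i$, then (\ref{eq:kkt}) gives $y_if'(\x_i)\le1\le y_if(\x_i)$. The inequalities are reversed if $a_i'<a_i$. Hence the first sum is nonpositive. Since $c_j>0$ implies $f'(\z_j)\le1$, part (i) follows.

In part (ii), $\Delta$ vanishes on the support of the weights, so
\[
1-f(\z_1)=\Delta(\z_1)=\Big\langle h'-h,\ K_{\z_1}-\sum_i\lambda_iK_{\x_i}\Big\rangle .
\]
Square this identity, and apply the Cauchy-Schwarz inequality and part (i).

\section{The Proof of Proposition~\ref{prop:approx}}

First, let $\varphi$ be the density of $\omega$, let $\varphi_R$ be its value at radius $R$, and let $|B_R|$ be the volume of the ball of radius $R$. Let $K^\sharp$ be the kernel with spectral density $\min\{\varphi,\varphi_R\}$. Since $K-K^\sharp$ is positive semidefinite, it suffices to prove (i) with $K^\sharp$ on the left. The diagonal value of $K^\sharp$ is $\tau=T(R)+|B_R|\varphi_R$. By Plancherel's theorem, each unit vector $g$ in its RKHS satisfies
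\[
\int g(\x)^2d\x\le(2\pi)^d\varphi_R\le(2\pi)^d\tau/|B_R| .
\]
Put $\phi_j=K^\sharp_{\z_j}/\sqrt\tau$, and let $\Pi_j$ project onto the span of the feature vectors of the other $n+J-1$ points. Summing the last bound over an orthonormal basis of this span gives
\[
\EB\|\Pi_j\phi_j\|^2\le(n+J)\bar p\,(2\pi)^d/|B_R| .
\]
If $A$ is large, then with probability at least $1-\eps$ we have $\|\Pi_j\phi_j\|\le\delta:=\eps/(2J)$ for all $j$. On this event, project the $\phi_j$ onto the orthogonal complement of the $K^\sharp_{\x_i}$. The Gram matrix of the projections differs from the identity by at most $2\delta$ in each entry. Its least eigenvalue is therefore at least $1-\eps$, which proves (i).

Second, we use the Remez inequality of \citet{Brudnyi}. It states that a polynomial $\pi$ of degree at most $k$ satisfies $\sup_\Omega|\pi|\le(4d|\Omega|/|E|)^k\sup_E|\pi|$ for each measurable subset $E$ of a convex body $\Omega$. By fullness, $|\pi(\z)|\le(4d/c)^k\max_F|\pi|$ for all $\pi$ of degree less than $k$. The Hahn-Banach theorem gives weights with $\sum|\lambda_\x|\le(4d/c)^k$ and $\sum\lambda_\x\pi(\x)=\pi(\z)$ for all these polynomials. In particular, they sum to one. Taylor's theorem yields
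\[
\Big|1-\sum_{\x\in F}\lambda_\x e^{\mathrm{i}\langle\omega,\x-\z\rangle}\Big|\le\Big(\frac{4d}c\Big)^k\min\Big\{2,\frac{(D\|\omega\|)^k}{k!}\Big\}.
\]
The expected square of the left side is the squared norm in (ii), and $k!\ge(k/e)^k$.

Third, let $t=S^2r^2/\sigma_n^2$, so that $v(r/\sigma_n)=\EB(1-e^{-t})$. By Markov's inequality and concavity,
\[
\Pr(\|\omega\|>M/r\,|\,S)\le\min\{1,2dt/M^2\}\le\frac{1-e^{-t}}{1-e^{-M^2/(2d)}} .
\]
Also, $U_1(1/(Mr))\ge\Pr(\sqrt2\|\g\|\ge1/M)\,\EB\min\{1,t\}$, and $\min\{1,t\}\ge1-e^{-t}$. Taking $M$ large proves (iii).

\section{The Proof of Theorem~\ref{thm:main}-(i)}

Write $\rho=\rho_n$ and $\bar\mu(s)=\mu((s,\infty))$. We use two facts about a slowly varying $v$ \citep[Corollary 8.1.7 and Theorem 1.5.6]{BGT}. Karamata's Tauberian theorem gives $\bar\mu(s)\sim v(1/s)$. Potter's bound gives, for each $\eps>0$, a constant $B$ with $v(\lambda r)\le B\lambda^\eps v(r)$ for all $\lambda\ge1$ and $r>0$. In particular, $v_n=n^{-o(1)}$. By assumption, $v_n^2\le\rho=O(v_n)$.

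The first three steps prove
\begin{equation}\label{eq:strong}
\sum_i(a_i-a_i^*)^2=o_P(n).
\end{equation}
They apply equally to $n+1$ points. The fourth step passes to a test point.

\paragraph{Step 1: the fine scales.}
Choose $L_n\to\infty$ so slowly that $s_n=L_nn^{1/d}$ satisfies $\bar\mu(s_n)\sim v_n$. Write $K=K^1+K^2$, where $K^1$ and $K^2$ come from the restrictions of $\mu$ to $s\le s_n$ and $s>s_n$. Since $P_X$ has a bounded density,
\[
\EB\sum_{i\ne j}K^2(\x_i,\x_j)=O\big(n^2s_n^{-d}\bar\mu(s_n)\big)=o(nv_n).
\]
These entries are nonnegative. Therefore, uniformly over $b\in[0,1]^n$,
\begin{equation}\label{eq:split}
\DM(b)=\sum_i\Big(b_i-\frac\rho2b_i^2\Big)-\frac C2\Big\|\sum_ib_iy_iK^1_{\x_i}\Big\|_{K^1}^2+o_P(n\rho).
\end{equation}
Let $v^1(r)=\int_{s\le s_n}(1-e^{-s^2r^2})\mu(ds)$. For each fixed $\lambda>0$,
\begin{equation}\label{eq:coarse}
v^1(\lambda n^{-1/d})\le v(\lambda n^{-1/d})-\bar\mu(s_n)\big(1-e^{-\lambda^2L_n^2}\big)=o(v_n).
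\end{equation}

\paragraph{Step 2: an upper bound on the dual objective.}
Let $f_\rho=\sign(2\eta-1)(1-\rho\theta)$. We claim that the RKHS of $K^1$ contains a function $f_0$ with
\begin{equation}\label{eq:f0}
\EB|f_0(X)-f_\rho(X)|=O(\rho^2),\qquad\|f_0\|_{K^1}^2=O(n\rho^3).
\end{equation}
Replace $\sign(2\eta-1)$ in $f_\rho$ by $(2\eta-1)\rho^{-2/q}$ clipped to $[-1,1]$. Multiply by a fixed smooth compactly supported function equal to one on the support of $P_X$. By regularity, the result has Lipschitz constant $O(\rho^{-2/q})$ and is within $O(\rho^2)$ of $f_\rho$ in $L^1(P_X)$. Convolve it with a Schwartz approximate identity whose frequencies are bounded by $R=\rho^{-2-2/q}$. This gives $f_0$, with a further uniform error $O(\rho^2)$ and with bounded $L^2(\RB^d)$ norm.

To bound the RKHS norm, put $s'=\rho^4n^{1/d}\le s_n$. Potter's bound gives $\bar\mu(R)=v_n^{o(1)}$ and $\bar\mu(s')=v_n^{1-o(1)}$. Hence $\mu((R,s'])\ge\rho$ for large $n$. On the ball of radius $R$, the spectral density of $K^1$ is thus at least a constant times $\rho(s')^{-d}$. It follows that $\|f_0\|^2_{K^1}=O(n\rho^{4d-1})$, which proves (\ref{eq:f0}).

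Now define
\[
\Gamma(b)=\sum_i\Big[b_i\big(1-y_if_\rho(\x_i)\big)-\frac\rho2b_i^2\Big].
\]
Insert the inequality $\frac C2\|g\|^2\ge\langle g,f_0\rangle-\|f_0\|^2/(2C)$ into (\ref{eq:split}). Using (\ref{eq:f0}) and $C\ge\rho$, we obtain $\DM(a)\le\Gamma(a)+o_P(n\rho)$.

For a majority label, the $i$th term of $\Gamma$ is $\rho(b_i\theta(\x_i)-b_i^2/2)$. For a minority label it is increasing on $[0,1]$ once $\rho\le1$. Thus, for $b\in[0,1]^n$,
\begin{equation}\label{eq:concave}
\Gamma(b)\le\Gamma(a^*)-\frac\rho2\sum_i(b_i-a_i^*)^2,
\end{equation}
with equality if $b_i=1$ for all minority labels.

\paragraph{Step 3: a matching lower bound.}
Fix $\delta\in(0,1)$. Apply Lemma~\ref{lem:balance} with
\[
\Phi_i=(K^1_{\x_i},1),\qquad\psi_i=a_i^*y_i,\qquad\beta_i=\delta\min\{a_i^*,1-a_i^*\}.
\]
Then $\bar\beta_i=\delta\min\{\eta_-(\x_i),|2\eta(\x_i)-1|\}$. Let $\QM_l$ be given by nested grids of side $2^ln^{-1/d}$, and let $L$ be the first level whose side is at least one.

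Put $N_l=2^{ld}$. There are $O(n/N_l)$ occupied cells at level $l$. Call a cell good if $n_Q\ge N_l^{1/2}$ and at least half of its points have $\bar\beta_i\ge\delta N_l^{-1/8}$. A good cell has $n_Q/\bar\beta_Q^2\le4\delta^{-2}N_l^{-1/4}$. The function $\eta_-$ is bounded away from zero on the support. Hence the margin condition shows that the other cells contain $O(nN_l^{-1/2}+nN_l^{-q/8})$ points in expectation. Consequently, $\EB W_l=O(n2^{-q'l})$ for some $q'>0$.

We may take $\Delta_l^2=2v^1(\sqrt d\,2^ln^{-1/d})$. By (\ref{eq:coarse}), this is $o(v_n)$ for fixed $l$. By Potter's bound, it is $O(2^{q'l/2}v_n)$ uniformly in $l$. Also, $\EB W_L=O(n^{1-q'/d})=o(nv_n)$. Dominated convergence now shows that the bound in Lemma~\ref{lem:balance} has expectation $o(\sqrt{nv_n})$.

The vector $b_i=y_i(\psi_i+t_i)$ lies in $[0,1]^n$, satisfies $|b_i-a_i^*|\le\delta$, and equals one for minority labels. By (\ref{eq:repair}) for $K^1$, there is a feasible $\tilde b$ with
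\[
\|\tilde b-b\|_1=o_P(n\rho),\qquad\Big\|\sum_i\tilde b_iy_iK^1_{\x_i}\Big\|_{K^1}^2=o_P(nv_n).
\]
With (\ref{eq:f0}) and the Cauchy-Schwarz inequality, this gives $\sum_i\tilde b_iy_if_\rho(\x_i)=o_P(n\rho)$. By (\ref{eq:split}) and the equality case of (\ref{eq:concave}),
\[
\DM(a)\ge\DM(\tilde b)=\Gamma(b)+o_P(n\rho)\ge\Gamma(a^*)-\frac\rho2\delta^2n-o_P(n\rho).
\]
Comparison with Step 2 yields $\sum_i(a_i-a_i^*)^2\le\delta^2n+o_P(n)$. Since $\delta$ is arbitrary, (\ref{eq:strong}) follows.

\paragraph{Step 4: the test point.}
Let $f'$ be trained after adding $(X,Y)$, and let $c$ be the coefficient of the new point. By symmetry, we consider only $\eta(X)>1/2$. There $Y=1$ has conditional probability at least $1/2$, and $f$ does not depend on $Y$. We may therefore work on the event $\{\eta(X)>1/2,\ Y=1\}$. By (\ref{eq:strong}) and exchangeability, $c\to\theta(X)\in(0,1)$ in probability on this event.

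For the lower bound, note that
\[
T(R)\ge\Pr(\sqrt2\|\g\|\ge\delta)\,\bar\mu(R/\delta)\quad\mbox{for every }\delta>0 .
\]
Hence $T(\lambda n^{1/d})\ge(1-o(1))v_n$ for fixed $\lambda$. Propositions~\ref{prop:add}-(i) and \ref{prop:approx}-(i), with $J=1$, then give $1-f(X)\ge\rho c(1-o_P(1))$.

For the upper bound, fix an integer $m$ and a grid of side $\lambda n^{-1/d}$. Choose $\delta_n\to0$ with $v(\delta_nn^{-1/d})\sim v_n$. Consider three kinds of exceptional points:
\begin{itemize}
\item old points with a majority label that are not free for $f$;
\item points with a majority label that are not free for $f'$;
\item points within $\delta_nn^{-1/d}$ of another of the $n+1$ points.
\end{itemize}
Each kind has expected number $o(n)$, by (\ref{eq:strong}) and the density bound.

With probability tending to one, the cell of $X$ contains none of them. For the first kind, this holds because $X$ is independent of them and each cell has mass $O(1/n)$. The other two kinds are defined symmetrically in the $n+1$ points. If their number is $N$, exchangeability and the Cauchy-Schwarz inequality bound the probability by $n^{-1}(\EB N)^{1/2}(\EB\sum_Qn_Q^2)^{1/2}=o(1)$.

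There are $O(n/\lambda^d)$ occupied cells. By exchangeability again, except with probability $O(m/\lambda^d)$, the cell of $X$ contains $m$ other points with majority labels. Give each of them weight $1/m$. If the cell has no exceptional points, all distances $r$ between these $m+1$ points satisfy $v(r)\sim v_n$. The squared norm in Proposition~\ref{prop:add}-(ii) is then
\[
\Big(2-\frac{m-1}m+o(1)\Big)v_n .
\]
Hence $1-f(X)\le\rho c(1+1/m+o(1))$. Letting $\lambda\to\infty$ and then $m\to\infty$ proves that $(1-f(X))/\rho\to\theta(X)$. Finally, $g_\rho(f(X))\to1/(1+\theta(X))=\eta(X)$ in probability, and boundedness gives convergence in mean.

\section{The Proof of Theorem~\ref{thm:sparse}}

We first record a consequence of Proposition~\ref{prop:mean}. Let $G'$ be a set with $\int_{G'}\eta_-dP_X>0$, and put $\bar\theta=\int_{G'}\eta_-dP_X/\int_{G'}\eta\,dP_X$. Add $J$ positive points $\z_j$, drawn from the law of $X$ given $Y=1$ and $X\in G'$.

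The enlarged sample is an independent sample conditioned on an event of fixed positive probability, so Proposition~\ref{prop:mean} still holds for it. Given the unordered sample, the added points are drawn uniformly without replacement from the positive points in $G'$. With $\bar c=J^{-1}\sum_jc_j$, Chebyshev's inequality gives
\begin{equation}\label{eq:sample}
\EB c_1\to\bar\theta,\qquad\limsup_n\Pr(|\bar c-\bar\theta|>t)\le\frac1{Jt^2}.
\end{equation}

\begin{lemma}\label{lem:all}
Assume admissible tuning and (\ref{eq:rank}). Let $G=\{\eta\le t\}$, where $\Pr(t<\eta(X)<1)>0$. Then $\Pr(X\in G,\ f(X)\ge1)\to0$. The expected number of positive training points in $G$ with $a_i=0$ is $o(n)$, both for $n$ and for $n+1$ points.
\end{lemma}

\begin{proof}
Add $J$ positive points in $G'=\{t<\eta<1\}$. If $\bar c>0$, then $h'\ne h$, because the kernel is strictly positive definite. Proposition~\ref{prop:add}-(i) then gives $f(\z_j)<1$ for some $j$. By (\ref{eq:rank}), the probability that $X\in G$ and $f(X)\ge\min_jf(\z_j)$ tends to zero. The first claim follows from (\ref{eq:sample}) on letting $J\to\infty$.

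Let $f^{(i)}$ be the output after deleting the $i$th point. If $a_i=0$, the deletion changes neither the other dual coefficients nor $h$. The optimal offsets form the intersection of the intervals specified by (\ref{eq:kkt}), and at most two single deletions can change this intersection. Thus $\Pr(a_1=0,\ f^{(1)}\ne f)\le2/n$. A positive point with $a_1=0$ has $f(\x_1)\ge1$, and $\x_1$ is independent of $f^{(1)}$. For every $\delta>0$, therefore,
\[
\Pr(y_1=1,\ \x_1\in G,\ a_1=0)\le\frac2n+\Pr\big(P_X(G\cap\{f\ge1\})>\delta\big)+\delta .
\]
The middle term tends to zero by the first claim. For $n+1$ points, deleting the last point bounds the corresponding probability by $2/n+\Pr(X\in G,\ f(X)\ge1)$.
\end{proof}

If $\eta(X)$ has a continuous distribution, the sets $G$ in the lemma have mass arbitrarily close to one. The lemma and its counterpart for negative points prove the first two assertions of the theorem. At most $\sum_ia_i=2\hat\Psi n+o_P(n)$ points have $a_i=1$, and the remaining support vectors are free.

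\section{The Proof of Proposition~\ref{prop:crit}}

We use the uniform law of large numbers for a class of sets of Vapnik-Chervonenkis (VC) dimension $V$: for $m$ independent points, the expected largest difference between empirical and true measure is $O(\sqrt{V/m})$ \citep[Theorem 8.3.23]{Vershynin}. The sets $\{|\pi|\le1\}$ with $\deg\pi<k$ have VC dimension $O(k^d)$.

\paragraph{The distribution.}
Take $\eps=0.01$ in cases (b) and (c), and a sufficiently small $\eps\le0.01$ in case (a). By the VC bound, we can choose $N_0\ge4/\eps$, depending only on $d$ and $\eps$, with the following property.
\begin{quote}
(F) If $m\ge N_0k^d/2$ points are drawn uniformly from a cube, then with probability at least $1-\eps$, every subset containing at least $3m/4$ of them is $(k,1/2)$-full in the cube.
\end{quote}
Put $\vartheta=\eps/(2^{d+2}N_0)$. Define $\kappa=\vartheta/(5(8d)^2)$, using the value of $\vartheta$ for $\eps=0.01$.

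Let $Q_0$ and $Q_1$ be disjoint closed cubes of small side $\ell$ inside a cube $\Omega$ of side $3\ell$. Let $Q_2$ be a large cube at positive distance from $\Omega$. Both sizes are chosen below, independently of $n$ and $\gamma_n$. Let $P_X$ put mass $1/3$ uniformly on each of the three cubes, and set
\[
\eta=\frac14\ \mbox{ on }Q_0,\qquad\eta=\frac1{1+\vartheta}\ \mbox{ on }Q_1,\qquad\eta=\frac1{1+(1-\eps)\vartheta}\ \mbox{ on }Q_2 .
\]
After a Lipschitz extension of $\eta$, this distribution is regular. Suppose that the SVM is calibratable. By Proposition~\ref{prop:mean} and Lemma~\ref{lem:all}, for $n$ and for $n+1$ points,
\begin{equation}\label{eq:free}
\mbox{at most a fraction $\vartheta+o_P(1)$ of the positive points in $Q_1$ are not free.}
\end{equation}
We derive a contradiction along the given set of sample sizes.

\paragraph{Case (c).}
Let $k=\lfloor(n/(6N_0))^{1/d}\rfloor$. By (F) and (\ref{eq:free}), with probability at least $1-\eps-o(1)$, the free positive points of $Q_1$ are $(k,c)$-full in $\Omega$, with $c=3^{-d}/2$. We have $f=1$ at these points. By Proposition~\ref{prop:mean}, with probability tending to one some negative point $\z\in Q_0$ has a coefficient less than one, and hence $f(\z)\le-1$. With $D=3\sqrt d\,\ell$, Proposition~\ref{prop:approx}-(ii) gives
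\begin{equation}\label{eq:analytic}
4\le(f(\z)-1)^2\le8Cn\Big(\frac{4deD}{ck}\Big)^{2k}\EB\|\omega\|^{2k}.
\end{equation}
Under (c), the right side tends to zero if $\ell$ is small enough. This is a contradiction.

\paragraph{Cases (a) and (b): a lower bound.}
Let $\z$ be a uniform test point in $Q_1$. Add $J$ positive points drawn uniformly from $Q_2$ to the training sample. By (\ref{eq:sample}), we can fix $J$ so that $\bar c\ge(1-\eps)^2\vartheta$ with probability at least $1-\eps-o(1)$. Choose the volume of $Q_2$ to be at least $A(d,J,\eps)$. Propositions~\ref{prop:add}-(i) and \ref{prop:approx}-(i) give, with probability at least $1-\eps$,
\[
(1-\eps)C^2T(R_n)J\bar c^{\,2}\le\|h'-h\|^2\le CJ\bar c\,\max_j(1-f(\z_j)).
\]
Since $\eta$ is larger on $Q_2$ than on $Q_1$, (\ref{eq:rank}) gives $f(\z)<\min_jf(\z_j)$ with probability tending to one. Therefore, with probability at least $1-2\eps-o(1)$,
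\begin{equation}\label{eq:lower}
1-f(\z)\ge(1-\eps)^3C\vartheta\,T(R_n).
\end{equation}

\paragraph{Cases (a) and (b): free points near $\z$.}
Now let $f'$ be obtained from the original sample by adding only $(\z,1)$, with coefficient $c_1$. Take $k=1$ in case (a) and $k=k_n$ in case (b). Divide $Q_1$ into congruent subcubes so that the expected number $\bar m$ of positive training points per subcube lies in $[N_0k^d,2^dN_0k^d]$. This is possible because $k=o(n^{1/d})$. The subcubes have diameter
\[
D\le2\sqrt d\,\ell k(6N_0/n)^{1/d}.
\]
Choose $\ell$ so small that $k/D\ge\max\{e,M_\eps\}MR_n$.

Let $F_0$ be the set of old positive points in the subcube of $\z$, and let $m=|F_0|$. Given the subcube and $m$, these points and $\z$ are independent and uniform in it. By Chebyshev's inequality, $\bar m/2\le m\le2\bar m$ with probability at least $1-\eps$. Let $F\subseteq F_0$ consist of the points that are free for both $f$ and $f'$.

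Since $\z$ is independent of the old sample, (\ref{eq:free}) shows that $F_0$ contains in expectation at most $(\vartheta+o(1))\bar m$ points that are not free for $f$. For $f'$, consider the fraction of the $m+1$ positive points in the subcube that are not free. By exchangeability, its expectation equals the probability that $\z$ is not free, which is at most $\vartheta+o(1)$. Hence
\[
\EB\big[\,|F_0\setminus F|\,I_{[m\le2\bar m]}\big]\le(4\vartheta+o(1))\bar m\le(\eps+o(1))k^d .
\]
Note that $k^d\le m/4$ when $m\ge\bar m/2$. Combining these estimates with (F), we find for large $n$ an event $E$ of probability at least $1-7\eps$ on which all of the following hold:
\begin{itemize}
\item the bound (\ref{eq:lower}) holds, $\z$ is free, and $m\ge\bar m/2$;
\item $|F_0\setminus F|<k^d$, and $F$ is $(k,1/2)$-full in the subcube.
\end{itemize}

\paragraph{Case (b).}
On $E$, Propositions~\ref{prop:add}-(ii) and \ref{prop:approx}-(ii) give
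\[
1-f(\z)\le4C(8d)^{2k}U_k(MR_n)\le4C(\vartheta/5)^kT(R_n)\le0.8\,C\vartheta\,T(R_n).
\]
This contradicts (\ref{eq:lower}).

\paragraph{Case (a).}
Here $F=F_0$ on $E$. Let $\Sigma=\|K_\z-m^{-1}\sum_{\x\in F_0}K_\x\|^2$ if $m\ge\bar m/2$, and let $\Sigma=0$ otherwise. The feature vectors are conditionally independent and identically distributed, with total variance at most $v(D/\sigma_n)$. Since $2/\bar m\le\eps$, Proposition~\ref{prop:approx}-(iii) gives
\[
\EB\Sigma\le(1+\eps)\,v(D/\sigma_n)\le(1+\eps)^2U_1(MR_n).
\]
On $E$, Proposition~\ref{prop:add}-(ii) and (\ref{eq:lower}) yield $c_1\Sigma\ge(1-\eps)^3\vartheta\,T(R_n)$. Also, $\EB c_1\to\vartheta$ by (\ref{eq:sample}). The Cauchy-Schwarz inequality now gives
\[
(1-7\eps)^2(1-\eps)^3\vartheta\,T(R_n)\le\big(\EB\sqrt{c_1\Sigma}\,\big)^2\le(\vartheta+o(1))(1+\eps)^2U_1(MR_n).
\]
For sufficiently small $\eps$, this contradicts (a).

\section{The Proof of Theorem~\ref{thm:main}-(ii)}

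Here $T$ and $U_k$ do not depend on $n$. Every sequence $R\to\infty$ provides sample sizes $n=\lfloor R^d\rfloor$ for Proposition~\ref{prop:crit}. We assume that its three conditions all fail, and we prove that $v$ is slowly varying.

First, suppose that $R^kT(R)$ is bounded for every $k$. It then tends to zero for every $k$, so it has a maximizer $r_k$. For each $R$ we have $r_k\ge R\,T(R)^{1/k}$, and hence $r_k\to\infty$. Since $T(r)\le T(r_k)(r_k/r)^k$ for all $r$,
\[
U_k(Mr_k)\le2M^{-k}T(r_k).
\]
If $r_k/k$ is unbounded, then (b) holds with $M=2/\kappa$. If $r_k\le Bk$ for all $k$, then $T(r)\le(3Bk/r)^{3k}$. Integration gives $\EB\|\omega\|^{2k}\le3(3Bk)^{2k}$, so (c) holds. Both alternatives are excluded.

Second, we can therefore fix $k$ such that $R^kT(R)$ is unbounded. Write $U=U_k$ and $c=\kappa^k$. Since (b) fails, for every fixed $M$ we have
\begin{equation}\label{eq:notb}
U(MR)\ge c\,T(R)\quad\mbox{for all large }R .
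\end{equation}
Directly from the definitions, for $j\ge1$ and $M\ge1$,
\begin{equation}\label{eq:UT}
T(R)\le U_j(R),\qquad U_j(MR)\le T(R)+M^{-2}U_j(R).
\end{equation}
Call $R$ good if $T(R)\ge U(R)/2$. Each point at which $R^kT(R)$ reaches a running maximum is good, so there are arbitrarily large good points.

Choose $J$ with $(3/4)^J<c/2$. If $R$ is good and large, then (\ref{eq:notb}) gives $U(2^{J+1}R)\ge\frac c2U(2R)$. Hence $U(2^{j+1}R)\ge\frac34U(2^jR)$ for some $j\in\{1,\ldots,J\}$. By (\ref{eq:UT}), the point $2^jR$ is good. It follows that $[2^{-J}R,R]$ contains a good point for every large $R$. Applying (\ref{eq:notb}) at that point, with $2^JM$ in place of $M$, we obtain for every fixed $M$
\begin{equation}\label{eq:flat}
U(MR)\ge\frac c2\,U(R)\quad\mbox{for all large }R .
\end{equation}

Third, taking $M^{-2}\le c/4$ in (\ref{eq:UT}) and (\ref{eq:flat}) shows that $T(R)\ge\frac c4U(R)$ for large $R$. Taking $M=2/c$ in (\ref{eq:flat}) and iterating shows that $rU(r)=O(RU(R))$, uniformly over $r\le R$. Thus $rT(r)=O(RT(R))$ in the same range. Integration gives $U_1(R)\le BT(R)$ for some $B$ and all large $R$.

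Finally, since (a) fails, (\ref{eq:UT}) gives, for every $M\ge1$,
\[
(1-o(1))\,T(R)\le U_1(2MR)\le(1+BM^{-2})\,T(2R).
\]
Letting $M\to\infty$ shows that $T(2R)/T(R)\to1$. The second inequality then also gives $U_1(R)\sim T(R)$. By Proposition~\ref{prop:approx}-(iii), $v(r)\sim T(1/r)$, so $v$ is slowly varying.

\section{The Proof of Corollary~\ref{cor:common}}

For part (i), take $R_n=n^{1/d}$, and recall that $L_n:=\sigma_nR_n\to\infty$. A Mat\'ern kernel of order $\nu>0$ has, at unit bandwidth, a spectral density proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$. The Laplace kernel is the case $\nu=1/2$. For a fixed $k>\nu$,
\[
\frac{U_k(MR_n)}{T(R_n)}\to\frac k{k-\nu}M^{-2\nu}.
\]
Thus condition (b) of Proposition~\ref{prop:crit} holds for large $M$.

For the Gaussian kernel, $S=1$ and
\begin{equation}\label{eq:moment}
\EB\|\omega\|^{2k}\le\big(2(d+2k)/\sigma_n^2\big)^k .
\end{equation}
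If $\sigma_n^2n^{1/d}$ is bounded away from zero, then (c) holds. Otherwise it tends to zero along a subsequence, on which $k=\lceil L_n^2\rceil$ is $o(n^{1/d})$. For large $n$ we have $U_k(MR_n)\le(10/M^2)^k$ and $T(R_n)=\Pr(\sqrt2\|\g\|>L_n)\ge e^{-k}$. Hence (b) holds for large $M$.

For part (ii), suppose that the SVM is calibratable. By Theorem~\ref{thm:sparse} and Proposition~\ref{prop:mean}, there are at least $n\,\EB[2\eta(X)-1]_+-o_P(n)$ free positive points. Let $\Omega$ be a cube containing the support, and let $k=\lceil\log n\rceil$. By the VC bound and the bound on the density, these points are $(k,c)$-full in $\Omega$ with probability tending to one, for a constant $c>0$. Since $\Pr(\eta(X)<1/2)>0$, Proposition~\ref{prop:mean} also provides a point with $f\le-1$. Thus (\ref{eq:analytic}) holds, with $D$ the diameter of $\Omega$. By (\ref{eq:moment}), its right side is $O(n(B/k)^k)$ for a constant $B$. This tends to zero, a contradiction.

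For part (iii), consistency would imply $\Pr(f(X)<1)\to1$ by Theorem~\ref{thm:sparse}. However, for $t<1$ and every $\rho$, we have $\tilde\eta(t)\le\tilde\eta(1)=2/(3+e^{-2/\rho})<2/3$.

\section{The Proof of Proposition~\ref{prop:random}}

The KKT conditions are (\ref{eq:kkt}) with $u_i$ in place of the margin $1$. Let $h^{(1)}$ be the solution after deleting the first point. The argument for Proposition~\ref{prop:add} gives $\|h-h^{(1)}\|^2\le C|h(\x_1)-h^{(1)}(\x_1)|$. Hence $\|h-h^{(1)}\|_\infty\le C\to0$. By (\ref{eq:dither}), exchangeability and optimality,
\[
\EB V_{\rho,u}(Yh(X))\le\EB[u_1-y_1h(\x_1)]_++2C\le\inf_{g\in\HM}\Big\{\EB V_{\rho,u}(Yg(X))+\frac{\gamma_n}2\|g\|^2\Big\}+2C .
\]
Since $\HM$ is dense in $L^1(P_X)$, the right side tends to the infimum of the coherence risk over measurable functions. \citet[Section 3.3]{ZDJ} show that the excess conditional risk of a score $t$ is at least $2\rho(\eta-\tilde\eta(t))^2$. This proves consistency.

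By the KKT conditions and uniqueness of the dual solution, $a_1>0$ if and only if $y_1h^{(1)}(\x_1)<u_1$. The expected fraction of support vectors is thus
\[
\EB\big[\eta(X)\,w(h^{(1)}(X))+(1-\eta(X))\,w(-h^{(1)}(X))\big].
\]
The functions $w(\pm f_*(\cdot))$ are continuous on $[0,1]$, so in the limit we may replace $h^{(1)}(X)$ by $f_*(\eta(X))$. By (\ref{eq:coh}), $\eta\,w(f_*(\eta))=(1-\eta)\,w(-f_*(\eta))$. This common value is at most $\eta_-$, and it is strictly smaller if $0<\eta<1$.

\begin{thebibliography}{99}

\bibitem[Ajtai et al.(1984)]{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem[Bartlett and Tewari(2007)]{Bartlett}
P.~L. Bartlett and A.~Tewari. Sparseness vs estimating conditional probabilities: Some asymptotic results. \emph{Journal of Machine Learning Research}, 8:775--790, 2007.

\bibitem[Barzilai and Shamir(2023)]{Barzilai}
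D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.

\bibitem[Bingham et al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Brudnyi and Ganzburg(1973)]{Brudnyi}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya}, 7:345--356, 1973.

\bibitem[Fithian and Hastie(2014)]{Fithian}
W.~Fithian and T.~Hastie. Local case-control sampling: Efficient subsampling in imbalanced data sets. \emph{Annals of Statistics}, 42:1693--1724, 2014.

\bibitem[Haas et al.(2023)]{Haas}
M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077, 2023.

\bibitem[Kaushik et al.(2023)]{Kaushik}
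C.~Kaushik, A.~D. McRae, M.~A. Davenport, and V.~Muthukumar. New equivalences between interpolation and SVMs: Kernels and structured features. arXiv:2305.02304, 2023.

\bibitem[Liang et al.(2015)]{Liang}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Lin(2002)]{Lin}
Y.~Lin. Support vector machines and the Bayes rule in classification. \emph{Data Mining and Knowledge Discovery}, 6:259--275, 2002.

\bibitem[Mallinar et al.(2022)]{Mallinar}
N.~Mallinar, J.~B. Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin, and P.~Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569, 2022.

\bibitem[McFadden(1989)]{McFadden}
D.~McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica}, 57:995--1026, 1989.

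\bibitem[Meir and Zhang(2003)]{Meir}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Mey and Loog(2019)]{Mey}
A.~Mey and M.~Loog. Consistency and finite sample behavior of binary class probability estimation. arXiv:1908.11823, 2019.

\bibitem[Micchelli and Wahba(1981)]{Micchelli}
C.~A. Micchelli and G.~Wahba. Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}. Academic Press, 1981.

\bibitem[Opper and Winther(2000)]{Opper}
M.~Opper and O.~Winther. Gaussian processes and SVM: Mean field and leave-one-out. In \emph{Advances in Large Margin Classifiers}. MIT Press, 2000.

\bibitem[Platt(1999)]{Platt}
J.~C. Platt. Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods. In \emph{Advances in Large Margin Classifiers}. MIT Press, 1999.

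\bibitem[Schoenberg(1938)]{Schoenberg}
I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Annals of Mathematics}, 39:811--841, 1938.

\bibitem[Sollich(2002)]{Sollich}
P.~Sollich. Bayesian methods for support vector machines: Evidence and predictive class probabilities. \emph{Machine Learning}, 46:21--52, 2002.

\bibitem[Steinwart(2003)]{Steinwart03}
I.~Steinwart. Sparseness of support vector machines. \emph{Journal of Machine Learning Research}, 4:1071--1105, 2003.

\bibitem[Steinwart(2004)]{Steinwart04}
I.~Steinwart. Sparseness of support vector machines---some asymptotically sharp bounds. In \emph{Advances in Neural Information Processing Systems 16}, 2004.

\bibitem[Vapnik and Chapelle(2000)]{Vapnik}
V.~Vapnik and O.~Chapelle. Bounds on error expectation for support vector machines. \emph{Neural Computation}, 12:2013--2036, 2000.

\bibitem[Vershynin(2018)]{Vershynin}
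R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wendland(2005)]{Wendland}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem[Zadrozny and Elkan(2002)]{Zadrozny}
B.~Zadrozny and C.~Elkan. Transforming classifier scores into accurate multiclass probability estimates. In \emph{Proceedings of KDD}, 2002.

\bibitem[Zhang et al.(2012)]{ZDJ}
Z.~Zhang, G.~Dai, and M.~I. Jordan. Coherence functions with applications in large-margin classification methods. arXiv:1204.2049, 2012.

\end{thebibliography}

\end{document}
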